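\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\Time}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\textup{\texttt{OPT}}}
\newcommand{\Price}{\mathcal{P}}
\newcommand{\Arestart}{\textup{\texttt{A}}_{\textit{restart}}}
\newcommand{\Arobust}{\textup{\texttt{A}}_{\textit{robust}}}

\title{Parallel Graph Search with no Coordination:\\ The Worst-Case Price is Seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian search by $k$ mobile agents. They leave from one vertex of a known undirected graph, in which a treasure was placed according to a known distribution, and want to reach it in minimal expected time. In a \emph{non-coordinating} algorithm they have no identities, never communicate, and run one program with independent coins. Fraigniaud, Korman and Rodeh showed that if agents can jump freely between locations, this restriction costs a factor that tends to $4$. We show that if they have to walk, the worst-case factor is exactly $7$. For every graph, distribution and $k$, some non-coordinating algorithm is at most $7$ times slower than the best coordinated one, and the worst case for $k$ agents is $7-16/k+O(1/k^2)$.

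The upper bound is a black-box simulation. It applies to any team whose members do not exchange clues, provided that the problem is stationary, is not altered by the agents, and lets an agent return to its starting state within $\theta$ times the time it has spent away. The simulation loses a factor of $4+3\theta$, which is optimal as $k$ grows. It covers costly queries, noisy queries and treasures in stationary motion. We also find the exact asymptotic factor when $k$ independent agents compete against $m$ coordinated ones.

Lastly, Korman and Rodeh asked for robust algorithms that are allowed to coordinate. For box search with $n$ agents, $f$ of which have undetectable faults chosen by an oblivious adversary, we give an optimal algorithm for every distribution. Its worst-case factor against $n-f$ reliable agents tends to $(1+\sqrt\varphi)^2$ when $n\to\infty$ and $f/n\to\varphi<1$.
\end{abstract}

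\section{Introduction}

We study parallel Bayesian search by agents that have to travel. A treasure is placed at a vertex of a finite connected undirected graph according to a distribution $p$. The graph and $p$ are known. There are $k$ searchers at a common \emph{home} vertex, which does not hold the treasure, and crossing an edge takes one unit of time. The running time of an algorithm is the expected time until some searcher reaches the treasure.

Coordinated searchers may communicate and share random bits. Denote their optimal running time by $\OPT_k$. Nothing is learnt before the search ends, so this time is attained by $k$ walks fixed in advance. Such a plan needs every searcher to know which walk is its own, and the loss of one searcher can leave part of the graph unvisited forever.

In a \emph{non-coordinating} algorithm \cite{FKR16,KR17} the searchers have no identities, neither see nor hear each other, and run one program with independent coins. Write $\Time_k(A)$ for the running time of such an algorithm $A$ with $k$ searchers. Extra searchers can only help, so $k+f$ searchers running $A$ need expected time at most $\Time_k(A)$ even if an oblivious adversary crashes $f$ of them.

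The cost of this restriction is well understood for \emph{box search}, where a searcher may open any box at any step. There it is a factor of $4k^2/(k+1)^2$ in the worst case, up to an additive constant \cite{FKR16,KR17,FKR19}. The algorithms behind this result jump to a random box at every step. In a graph, a searcher that wants to try somewhere else must first walk there, and the same few edges may lead to very different amounts of work. We are interested in the \emph{price of non-coordination} on graphs,
\[
\Price(k)=\sup\ \inf_{A}\ \frac{\Time_k(A)}{\OPT_k},
\]
where the supremum is over all graphs, home vertices and distributions, and the infimum is over non-coordinating algorithms. More broadly, we ask which search problems can be parallelized with no coordination, and at what price.

\subsection{Our Results}

Our main result is that the worst-case price on graphs is $7$.

\begin{theorem}\label{thm:graph}
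For every $k\ge1$,
\[
\frac{8k^2}{(k+1)^2}-1\ \le\ \Price(k)\ \le\ 7 .
\]
Furthermore, $\Price(k)=7-16/k+O(1/k^2)$.
\end{theorem}

The upper bound has no additive term, and uses almost nothing about graphs. Call a procedure for a single searcher, started at home, a \emph{route}. A \emph{team} consists of $m$ routes. They may share random coins and each may react to what it sees, but they exchange no messages. Let $L\ge1$ be the random time at which the team finds the treasure. We make two assumptions, the second of which is stated formally in Section~\ref{sec:prelim}.
\begin{description}
\item[Return.] A searcher that has followed a route for time $\ell$ can be back home after $\theta\ell$ more time.
\item[Stationarity.] Searchers affect neither the environment nor each other, and the distribution of $L$ does not depend on when the team sets out.
\end{description}
Undirected graphs have $\theta=1$. Boxes, and computations that can be aborted and restarted, have $\theta=0$. In Algorithm $\Arestart$, a searcher repeatedly picks a uniformly random route, follows it for a suitably chosen random time, and goes home. These times depend on nothing but $k/m$.

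\begin{theorem}\label{thm:simulation}
For every team of $m$ routes that satisfies the two assumptions, and every $k\le 2m$,
\[
\Time_k(\Arestart)\le\Big((1+\theta)\frac{4m}{k}-\theta\Big)\,\E L .
\]
In particular, for $k=m$ the factor is $4+3\theta$.
\end{theorem}

When the only thing a searcher ever learns is whether it has found the treasure, messages are useless, and Theorem~\ref{thm:simulation} is a comparison with full coordination. This is so in the classical variants of Bayesian search \cite{Stone}. Boxes may have different costs, each query may independently overlook the treasure, and the treasure may move according to a stationary process. With any combination of these the price is at most $4$, and with symmetric travel times it is at most $7$. The theorem also applies to unknown environments, but there it makes no comparison with teams that pass clues to each other.

Some constant factor can be obtained in the standard way, by letting the attempts grow geometrically. The content of Theorem~\ref{thm:simulation} is that its factor is asymptotically the right one, for every $\theta$ and every ratio $k/m\le2$. Let $\Price_\theta(k,m)$ be the supremum of $\inf_A\Time_k(A)/\E L$ over all problems and teams of $m$ routes that satisfy the two assumptions and have $\E L<\infty$.

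\begin{theorem}\label{thm:tradeoff}
Fix $\theta\ge0$. If $m\to\infty$ and $k/m\to\beta\in(0,\infty)$, then
\[
\Price_\theta(k,m)\ \longrightarrow\ 1+(1+\theta)\cdot
\begin{cases}
4/\beta-1 & \beta\le2,\\
e^{2-\beta} & \beta\ge2 .
\end{cases}
\]
For $\theta=1$ the limit is the same if only graph search is considered.
\end{theorem}

So on graphs, doubling the number of searchers brings the factor from $7$ down to $3$. From that point on it approaches $1$ exponentially fast in $\beta$.

We next turn to robustness, the original reason for avoiding coordination. Korman and Rodeh \cite{KR17} ask for efficient robust algorithms that are allowed to coordinate, and whether these can be faster than non-coordinating ones. We take $n=k+f$ coordinated searchers, of which up to $f$ are \emph{faulty}. As in \cite{CKKNO}, faults are undetectable: a faulty searcher behaves like the others but never notices the treasure. For searchers that do not communicate, this amounts to a crash at the worst possible time. The adversary chooses the faulty set knowing the algorithm, but not its coins or the treasure's location. Let $\Time_{n,f}(A)$ be the running time against the worst such choice.

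\begin{theorem}\label{thm:optimal}
In box search, for every $p$ and $f<n$ there is an algorithm $\Arobust$ such that $\Time_{n,f}(\Arobust)\le\Time_{n,f}(A)$ for every coordinated algorithm $A$. It uses identities and one shared random permutation, and no communication during the search.
\end{theorem}

The price of robustness has a closed form. For $1\le j\le f+1$, denote
\begin{equation}\label{eq:rho}
w_j=\binom{n-j}{k-1}\Big/\binom nk,
\qquad
W=\sum_{j=1}^{f+1}\sqrt{w_j},
\qquad
\rho(n,k)=\frac kn\,W^2 .
\end{equation}

\begin{theorem}\label{thm:robust}
Let $n=k+f$, with faults as above.
\begin{enumerate}
\item In box search, an algorithm that knows only the order of the boxes by likelihood achieves $\Time_{n,f}\le1+\rho(n,k)\,\OPT_k$. No smaller factor holds for all $p$, even if $p$ is known and any additive constant is allowed.
\item On graphs, the supremum of $\inf_A\Time_{n,f}(A)/\OPT_k$ lies between $2\rho(n,k)-1$ and $7$.
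\end{enumerate}
\end{theorem}

The following limits are calculated in Appendix~\ref{apx:limits}.

\begin{observation}\label{obs:limits}
If $k$ is fixed and $n\to\infty$, then $\rho(n,k)\to4k^2/(k+1)^2$. If $n\to\infty$ and $f/n\to\varphi<1$, then $\rho(n,k)\to(1+\sqrt\varphi)^2$.
\end{observation}

Coordination therefore does help against faults. With three searchers and one fault the factor for boxes is about $1.30$, compared to $16/9$ with no coordination. The advantage disappears when almost all searchers may fail. For large $k$ this is true on graphs as well, since the lower bound then approaches $7$.

We do not determine $\Price(k)$ for a fixed $k\ge2$, nor the exact price of robustness on graphs for a fixed fraction of faults.

\subsection{Related work}

Fraigniaud, Korman and Rodeh \cite{FKR16} introduced the non-coordination ratio and determined it for ordered boxes with an adversarial treasure. Korman and Rodeh \cite{KR17} moved to the Bayesian setting. They proved the bound $10+\frac{4k^2}{(k+1)^2}\OPT_k$ and found the best non-coordinating algorithm for each distribution. See \cite{FKR19} for the journal version and \cite{KR19} for a game theoretic sequel. For plain boxes their factor is smaller than the $4$ given by Theorem~\ref{thm:simulation}. Our lower bounds use the inverse square distribution of \cite{FKR16}, together with a change of time that accounts for the walk home.

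For mobile non-coordinating searchers, the closest result we know of concerns the ANTS problem on the grid. There, $k$ agents that know $k$ find a treasure at distance $D$ in the optimal order of time $D+D^2/k$ \cite{FK17}. On general graphs, attention has gone mostly to independent random walks \cite{AAKKLT}, which are compared with a single walk rather than with an optimal team. Computing an optimal team is a weighted $k$-traveling repairmen problem \cite{FHR}, and Theorem~\ref{thm:simulation} can be applied to any approximate solution of it.

Our hard instance is a star of paths, familiar from the cow-path problem \cite{BCR,KRT,KMSY}. Deterministic search of lines and stars by labelled robots, some of them faulty, is studied in \cite{CKKNO,KW}.

Restarts are a classical way to speed up a single randomized computation \cite{LSZ}. Ku\'smierz and Toyoizumi \cite{KT} proposed restarting one searcher at a rate inversely proportional to the elapsed time. Our schedule begins with this Poisson process and subdivides its long gaps. The order in which $\Arobust$ opens boxes is the classical greedy rule for search with overlooking \cite{Stone}, applied to the weights $w_j$.

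\section{Simulating a Coordinated Team}

\subsection{Preliminaries}\label{sec:prelim}

In an \emph{attempt} of length $\ell$, a searcher draws a private copy of the team's coins, picks one of the $m$ routes uniformly, follows it for time $\ell$, and returns home. For an attempt $a$, let $L_{a,i}$ be the time route $i$ would need to find the treasure if it were picked and never interrupted. Let $L_a=\min_iL_{a,i}$.

Formally, stationarity means the following. For any attempts whose starting times and lengths are fixed in advance, the array $(L_{a,i})$ is independent of the routes picked, and each $L_a$ is distributed as $L$. Different attempts may be dependent in any way. For fixed walks in a graph, for example, all the $L_a$ are equal.

Neither assumption can simply be dropped. Suppose the treasure is equally likely to be behind each of two one-way edges, or that it is in one of two boxes and vanishes after the first step. Two coordinated searchers find it at time $1$, while two independent ones miss it forever with positive probability.

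A \emph{schedule} is a random locally finite set $R\subset(0,\infty)$ that accumulates at $0$ and at $\infty$, and such that $cR$ is distributed as $R$ for every $c>0$. A \emph{gap} is an interval $(r,r')$ between consecutive points of $R$, and it is \emph{long} if $r'-r\ge1$. To \emph{run} the schedule, each searcher draws its own copy of $R$. For each long gap $(r,r')$ it starts an attempt of length $r'-r$ at time $(1+\theta)r$, and so is home again by time $(1+\theta)r'$.\footnote{In discrete time, with $L$ and $\theta$ integers, start at time $(1+\theta)\lfloor r\rfloor$ and use length $\lfloor r'-r\rfloor$. Attempts still do not overlap, they start no later, and $L_a\le\lfloor r'-r\rfloor$ if and only if $L_a\le r'-r$. The proofs are unchanged.}

Denote by $N(s)$ the number of long gaps $(r,r')$ with $r\le s$, and note that $N(s)\le s+1$ for $s\ge0$. Set
\[
\zeta=1-\frac1m,\qquad h(s)=\E\,\zeta^{N(s)},
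\]
where $0^0=1$, and $h(s)=1$ for $s\le0$. This one function controls the running time.

\begin{claim}\label{clm:reduction}
If $k$ searchers run a schedule, then their running time is at most
\[
\Big(1+(1+\theta)\int_0^\infty h(s)^k\,ds\Big)\,\E L .
\]
\end{claim}

\begin{proof}
Let $T$ be the time the treasure is found. Fix $t$ and condition on the $k$ copies of the schedule. Only finitely many attempts start by time $t$. For such an attempt $a$, coming from a gap $(r,r')$, let $c_a=\min(r'-r,\ t-(1+\theta)r)$. If $L_a\le c_a$ and $a$ picks a route attaining $L_a$, then $T\le t$. The picks are uniform, and are independent of each other and of the array $(L_{a,i})$. So the conditional probability that $T>t$ is at most
\[
\E\prod_a\Big(\zeta+\frac1m\one\{L_a>c_a\}\Big).
\]
Expand the product. All coefficients are non-negative, and for every non-empty set $S$ of attempts,
\[
\Pr[L_a>c_a\text{ for all }a\in S]\le\min_{a\in S}\Pr[L>c_a]=\Pr[L>c_a\text{ for all }a\in S].
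\]
The bound therefore only grows if all the $L_a$ are replaced by a single copy of $L$ that is independent of the schedules. The product becomes $\zeta^{K_1+\dots+K_k}$, where $K_i$ counts the gaps $(r,r')$ of searcher $i$ with $r'-r\ge L$ and $r\le(t-L)/(1+\theta)$. Here we use that $L\ge1$, so all these gaps are long.

Now average over the schedules. Given $L$, the $K_i$ are independent, and by scale invariance each is distributed as $N\big(\frac{t-L}{(1+\theta)L}\big)$. Hence
\[
\Pr[T>t]\le\E\Big[h\Big(\frac{t-L}{(1+\theta)L}\Big)^k\Big].
\]
Integrating over $t\ge0$ gives the claim.
\end{proof}

\subsection{The Algorithm}\label{sec:algorithm}

Fix $0<\delta\le1$ and let $z=1-\delta$. Let $\Pi$ be the Poisson process on $(0,\infty)$ with intensity $dr/r$. It misses an interval $(a,b)$ with probability $a/b$. So the points of $\Pi$ nearest to a given $y$ are $yU$ and $y/U'$, where $U$ and $U'$ are independent and uniform in $(0,1)$.

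The schedule $R$ is obtained by subdividing $\Pi$. Between consecutive points $a<b$ of $\Pi$, add those of the numbers $bz,bz^2,\dots$ that exceed $a$. This rule commutes with scaling, so $R$ is indeed a schedule. Algorithm $\Arestart$ runs it with $\delta=k/(2m)$. When $k=m$, the subdivision is by repeated halving. Gaps below $1$ are not long, and so need not be generated.

\renewcommand{\thealgorithm}{}
\begin{algorithm}
\caption{$\Arestart$ \quad (each $U$ is a fresh uniform number in $(0,1)$)}
\begin{algorithmic}
\State $z\gets1-k/(2m)$; \ $a\gets U$; \ $b\gets1/U$
\Loop
\State $S\gets\{a,b\}\cup\{bz^j : j\ge1,\ bz^j>a\}$
\For{consecutive $r<r'$ in $S$ with $r'-r\ge1$, in increasing order}
\State at time $(1+\theta)r$, pick a uniformly random route
\State follow it for time $r'-r$, and return home
\EndFor
\State $a\gets b$; \ $b\gets b/U$
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Main Lemma}

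Denote $s_0=1/\delta-1$. We will see that $N(s)$ has mean $\frac1\delta\ln(\delta(s+1))$ for $s\ge s_0$. The main lemma says that $h(s)$ is no larger than it would be for a Poisson variable with this mean. This is why Theorem~\ref{thm:simulation} holds for every $k$ and not just in the limit.

\begin{lemma}\label{lm:main}
For the schedule above and all $s\ge s_0$, \ $h(s)\le\big(\delta(s+1)\big)^{-1/(m\delta)}$.
\end{lemma}

The proof compares $R$ with a version of it that is forced to have a point at a given place. For $y>0$, let $R_y$ be the result of subdividing $(\Pi\cap(0,y))\cup\{y\}$ by the same rule, and let $J(y)$ be its number of long gaps. The subdivision runs downwards, so $R_y=R\cap(0,y]$ whenever $y\in R$.

\begin{observation}\label{obs:monotone}
$J$ is non-decreasing, and $N(s)\ge J(s)$ for all $s>0$.
\end{observation}

\begin{proof}
Let $a<b$ be consecutive points of $\Pi$, and let $a<y\le b$. The gaps of $R_y$ below $a$ are those of $R_a$. The lengths of its other gaps are the positive numbers among
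\[
\min(\delta z^jy,\ z^jy-a),\qquad j=0,1,\dots
\]
Each of these is non-decreasing in $y$. So $J$ is non-decreasing on $[a,b]$, and hence everywhere. If $y$ is the first point of $R$ greater than $s$, then $N(s)=J(y)\ge J(s)$.
\end{proof}

\begin{claim}\label{clm:count}
For $\xi\in[0,1]$ and $s\ge s_0$,
\[
\E\sum_{\substack{(r,r')\text{ long gap of }R\\ r\le s}}\xi^{J(r)}
=\frac1\delta\int_{s_0}^s\frac{\E\,\xi^{J(r)}}{r+1}\,dr .
\]
In particular, $\E N(s)=\frac1\delta\ln(\delta(s+1))$.
\end{claim}

\begin{proof}
We use Mecke's formula \cite[Chapter 4]{LP}: for measurable $\Phi\ge0$,
\[
\E\sum_{b\in\Pi}\Phi(b,\Pi\setminus\{b\})=\int_0^\infty\E\,\Phi(b,\Pi)\,\frac{db}b .
\]
Each point of $R$ can be written uniquely as $bz^j$ with $b\in\Pi$, $j\ge0$ and $\Pi\cap[bz^j,b)=\emptyset$. (If $z=0$, only $j=0$ occurs.) For a fixed $b$, this last event has probability $z^j$ and is independent of $\Pi\cap(0,bz^j)$. Since $\sum_jz^j=1/\delta$ and $db/b$ is scale invariant, every measurable $G\ge0$ satisfies
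\begin{equation}\label{eq:mecke}
\E\sum_{y\in R}G\big(y,\Pi\cap(0,y)\big)
=\frac1\delta\int_0^\infty\E\,G\big(y,\Pi\cap(0,y)\big)\,\frac{dy}y .
\end{equation}

Index the gaps by their right ends $y$. For a fixed $y$, the last gap of $R_y$ is $(yZ,y)$, where $Z=\max(U,z)$ and $U$ is uniform. Its left end is found by scanning $\Pi$ downwards from $y$ and stopping at $yZ$. So given $Z$, the process $\Pi\cap(0,yZ)$ is still Poisson with the same intensity. Write $g(r)=\E\,\xi^{J(r)}$. By \eqref{eq:mecke} and the substitution $r=yZ$, the left side of the claim is
\[
\frac1\delta\,\E\int_0^\infty g(yZ)\,\one\{yZ\le s,\ y-yZ\ge1\}\,\frac{dy}y
=\frac1\delta\int_0^s g(r)\,\Pr\Big[Z\le\frac r{r+1}\Big]\,\frac{dr}r .
\]
The probability here is $r/(r+1)$ if $r/(r+1)\ge z$, that is, if $r\ge s_0$. Otherwise it is $0$. This gives the formula, and taking $\xi=1$ gives $\E N(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:main}]
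At the left ends of successive long gaps, $J$ takes the values $0,1,2,\dots$. By the formula for a geometric sum,
\[
1-\zeta^{N(s)}=\frac1m\sum_{\substack{(r,r')\text{ long}\\ r\le s}}\zeta^{J(r)} .
\]
Taking expectations and using Claim~\ref{clm:count}, we get for $s\ge s_0$,
\[
h(s)=1-\frac1{m\delta}\int_{s_0}^s\frac{\E\,\zeta^{J(r)}}{r+1}\,dr .
\]
By Observation~\ref{obs:monotone}, $\E\,\zeta^{J(r)}\ge h(r)$. Thus $h$ is absolutely continuous on $[s_0,\infty)$, and almost everywhere there
\[
h'(s)\le-\frac{h(s)}{m\delta(s+1)} .
\]
So $h(s)\,(\delta(s+1))^{1/(m\delta)}$ is non-increasing. Its value at $s_0$ is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
With $\delta=k/(2m)$, Lemma~\ref{lm:main} gives $h(s)^k\le(\delta(s+1))^{-2}$ for $s\ge s_0$. Therefore
\[
\int_0^\infty h(s)^k\,ds\le s_0+\frac1{\delta^2(s_0+1)}=\frac2\delta-1=\frac{4m}k-1,
\]
and Claim~\ref{clm:reduction} completes the proof.
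\end{proof}

\section{The Price is Tight}

\subsection{A Star of Paths}\label{sec:star}

Take $m$ paths of $D$ edges each, joined at the home vertex. A step away from home takes time $1$, and a step towards home takes time $\theta$. For $\theta=1$ this is an ordinary graph. Let $d(v)$ be the depth of a vertex $v$, and place the treasure on the $mD$ non-home vertices with $p(v)$ proportional to $1/d(v)^2$. The team that sends one searcher along each path has $L=d(v)$, which is optimal, and it satisfies both assumptions.

Denote by $H_i$ the $i$-th harmonic number, and let
\[
\pi(v)=\frac{p(v)\,d(v)}{\E L}=\frac1{mH_D\,d(v)},
\qquad
\eta=\frac{H_{mD}}{H_D}.
\]
Then $\pi$ is a distribution, and $\eta\to1$ when $m$ is fixed and $D\to\infty$.

Consider one walk, and let $t(v)\le\infty$ be the time of its first visit to $v$. We charge it in advance for the way home, and define its \emph{delay} at $v$ as
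\[
u(v)=\frac{t(v)+\theta\,d(v)}{(1+\theta)\,d(v)}\ \ge\ 1 .
\]
For several searchers, let $u^*(v)$ be the least delay at $v$ of a non-faulty one. Since $t(v)/d(v)=(1+\theta)u(v)-\theta$, every algorithm satisfies
\begin{equation}\label{eq:ratio}
\frac{\text{running time}}{\E L}=(1+\theta)\sum_v\pi(v)\,\E\,u^*(v)-\theta .
\end{equation}
The advance charge gives all walks the same simple budget.

\begin{observation}\label{obs:budget}
For every walk, $\sum_v\pi(v)/u(v)\le\eta/m$.
\end{observation}

\begin{proof}
Let $v$ be the $j$-th non-home vertex that the walk discovers. By then it has made at least $j$ outward steps, and so at least $j-d(v)$ inward steps. Hence $t(v)\ge j+\theta(j-d(v))$, which says that $d(v)u(v)\ge j$. It follows that $\sum_v1/(d(v)u(v))\le H_{mD}$.
\end{proof}

\subsection{Lower Bound}

We first bound coordinated searchers with faults. Independent searchers will be a limiting case. Note that $w_j$ of \eqref{eq:rho} is the probability that $j$ is the least element of a uniformly random $k$-subset of $\{1,\dots,n\}$.

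\begin{claim}\label{clm:lowerRobust}
On the star, every coordinated algorithm $A$ for $n=k+f$ searchers has
\[
\frac{\Time_{n,f}(A)}{\E L}\ge(1+\theta)\,\frac mk\,\frac{\rho(n,k)}\eta-\theta .
\]
\end{claim}

\begin{proof}
Let the $k$ non-faulty searchers be chosen uniformly at random, and fix the coins of $A$. Faults are undetectable, so until the search ends the searchers follow $n$ fixed walks, which depend neither on the faulty set nor on the treasure. Let $u_1(v)\le\dots\le u_n(v)$ be their delays at $v$. Over the choice of the faulty set, $\E\,u^*(v)=\sum_{j\le f+1}w_ju_j(v)$. We may assume that this is finite for every $v$. By the Cauchy--Schwarz inequality,
\[
W^2=\Big(\sum_v\sum_{j\le f+1}\pi(v)\sqrt{w_j}\Big)^2
\le\Big(\sum_v\pi(v)\,\E\,u^*(v)\Big)\Big(\sum_v\sum_{j\le f+1}\frac{\pi(v)}{u_j(v)}\Big).
\]
Summing Observation~\ref{obs:budget} over the $n$ walks shows that the last factor is at most $n\eta/m$. So the first factor is at least $mW^2/(n\eta)=\frac mk\rho(n,k)/\eta$. Average over the coins and apply \eqref{eq:ratio}. The worst faulty set is at least as bad as a random one.
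\end{proof}

\begin{claim}\label{clm:lower}
For all $k$ and $m$,
\[
\Price_\theta(k,m)\ge(1+\theta)\frac{4km}{(k+1)^2}-\theta .
\]
For $k,m\ge2$, also
\[
\Price_\theta(k,m)\ge1+(1+\theta)\Big(1-\frac1m\Big)^k\Big(\frac{k+1}{k-1}\Big)^{k-1}.
\]
Both bounds hold already for the supremum over stars.
\end{claim}

\begin{proof}
Let $A$ be non-coordinating. If $n\ge k$ searchers run it, then any $k$ of them have running time $\Time_k(A)$. So Claim~\ref{clm:lowerRobust} bounds $\Time_k(A)$ for every $n$. Let $n\to\infty$ and use Observation~\ref{obs:limits}, and then let $D\to\infty$. This gives the first bound.

The second bound uses that delays are at least $1$. Fix $v$, and let $Q(y)=\Pr[u(v)>y]$ for one searcher running $A$. By independence, $\E\,u^*(v)=1+\int_1^\infty Q(y)^k\,dy$. By H\"older's inequality, and since $\int_1^\infty y^{-2k/(k-1)}dy=\frac{k-1}{k+1}$,
\[
1-\E\frac1{u(v)}=\int_1^\infty\frac{Q(y)}{y^2}\,dy
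\le\big(\E\,u^*(v)-1\big)^{1/k}\Big(\frac{k-1}{k+1}\Big)^{(k-1)/k}.
\]
Raise this to the power $k$ and average according to $\pi$. For $D$ so large that $\eta<m$, Jensen's inequality and Observation~\ref{obs:budget} give
\[
\sum_v\pi(v)\,\E\,u^*(v)\ge1+\Big(1-\frac\eta m\Big)^k\Big(\frac{k+1}{k-1}\Big)^{k-1}.
\]
Apply \eqref{eq:ratio} and let $D\to\infty$.
\end{proof}

\subsection{Upper Bound}

Two variations on $\Arestart$ complete the picture. In the first, a searcher avoids repeating its own work, by always taking the walk along which it has made the least progress. It is analysed in Appendix~\ref{apx:second}.

\begin{claim}\label{clm:second}
$\Price(k)\le7-16/k+O(1/k^2)$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Apply Theorem~\ref{thm:simulation}, with $m=k$ and $\theta=1$, to $k$ optimal walks. This gives $\Price(k)\le7$. Claim~\ref{clm:lower} gives $\Price(k)\ge8k^2/(k+1)^2-1=7-16/k+O(1/k^2)$, and Claim~\ref{clm:second} matches this expansion.
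\end{proof}

The second variation is for $k>2m$, where $\delta$ cannot be increased any further. Time is divided into very long epochs. In a $2m/k$ fraction of them, roughly, a searcher restarts at the points of $\Pi$. In each of the others it stays on a single route. The following is proved in Appendix~\ref{apx:many}.

\begin{claim}\label{clm:many}
For every $\beta>2$ and $\epsilon>0$ there is a schedule such that, when $m\to\infty$ and $k/m\to\beta$,
\[
\limsup\int_0^\infty h(s)^k\,ds\le e^{2-\beta}+\epsilon .
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The two bounds of Claim~\ref{clm:lower} tend to the two expressions in the theorem, and for $\theta=1$ they come from graphs. For $\beta\le2$, the upper bound is Theorem~\ref{thm:simulation} with the algorithm tuned for $\min(k,2m)$ searchers. For $\beta>2$, it follows from Claims~\ref{clm:reduction} and~\ref{clm:many}.
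\end{proof}

\section{Coordinating Searchers with Faults}

We now return to box search. The boxes are numbered $1,2,\dots$ so that $p$ is non-increasing, and we assume $\sum_xp(x)x<\infty$. With no faults, $\OPT_k=\sum_xp(x)\lceil x/k\rceil$ \cite{KR17}.

\subsection{Optimal Algorithm}

To be sure of a box, $f+1$ different searchers must open it. So define a \emph{job} to be a pair $(x,j)$ with $p(x)>0$ and $1\le j\le f+1$, standing for the $j$-th opening of box $x$. Its \emph{weight} is $p(x)w_j$. The weights are positive and sum to $1$, so the jobs can be listed by non-increasing weight. Break ties in favour of smaller $j$. Since $w_j$ is non-increasing, the jobs of each box then appear in the order of $j$. Algorithm $\Arobust$ is defined in three steps.
\begin{enumerate}
\item Give the $i$-th job in the list the time $\lceil i/n\rceil$. Denote the time of $(x,j)$ by $\tau(x,j)$.
\item Colour the jobs with $n$ colours, so that jobs sharing a box or a time get different colours.
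\item Match colours to searchers by a uniformly random permutation. The searcher that gets the colour of $(x,j)$ opens box $x$ at time $\tau(x,j)$.
\end{enumerate}
To see that step 2 is possible, view the jobs as the edges of a bipartite multigraph between boxes and times. All its degrees are at most $n$. By K\"onig's theorem, a finite bipartite multigraph of maximum degree at most $n$ has a proper edge colouring with $n$ colours. If $p$ has infinite support, the same follows by compactness.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Additional faults never help, so fix a set of exactly $f$ faulty searchers. Under $\Arobust$, the non-faulty colours form a uniformly random $k$-set. The jobs of box $x$ have distinct colours, so $(x,j)$ is the first of them to be done by a non-faulty searcher with probability $w_j$. Hence
\begin{equation}\label{eq:robust}
\Time_{n,f}(\Arobust)=\sum_{(x,j)}p(x)w_j\,\tau(x,j)
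=\sum_{t\ge0}\ \sum_{(x,j):\ \tau(x,j)>t}p(x)w_j .
\end{equation}
The inner sum is the total weight of all jobs but the $nt$ heaviest.

Now take any algorithm $A$, choose the faulty set uniformly among sets of size $f$, and fix the coins. As before, the searchers follow fixed sequences of boxes. Let $t_j(x)$ be the first time by which $j$ different searchers have opened $x$. The running time is $\sum_{(x,j)}p(x)w_j\,t_j(x)$, which is \eqref{eq:robust} with $t_j(x)$ in place of $\tau(x,j)$. At most $nt$ jobs have $t_j(x)\le t$. So for every $t$, the inner sum for $A$ is at least the one for $\Arobust$. Averaging over the coins completes the proof.
\end{proof}

\subsection{Price of Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
For the upper bound in part 1, run $\Arobust$ as if $p(x)$ were proportional to $1/x^2$. The jobs are then listed by increasing $x/\sqrt{w_j}$. A job $(y,i)$ that is not after $(x,j)$ has $y\le x\sqrt{w_i/w_j}$, and so the position of $(x,j)$ is at most $xW/\sqrt{w_j}$. For every faulty set, the expected time to find a treasure in box $x$ is therefore at most
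\[
\sum_jw_j\Big(1+\frac{xW}{n\sqrt{w_j}}\Big)=1+\frac{W^2}n\,x\le1+\rho(n,k)\Big\lceil\frac xk\Big\rceil .
\]
Averaging according to the true $p$ gives the bound.

For the lower bound, take $kD$ boxes, let $d(x)=\lceil x/k\rceil$, and let $p(x)$ be proportional to $1/d(x)^2$. Use the notation of Section~\ref{sec:star} with $m=k$ and $\theta=0$, so that $\E L=\OPT_k$. A searcher opens its $j$-th new box no earlier than time $j$, so Observation~\ref{obs:budget} holds here too. Delays may now be less than $1$, but the proof of Claim~\ref{clm:lowerRobust} uses only that observation and \eqref{eq:ratio}. It gives $\Time_{n,f}(A)\ge\rho(n,k)\,\OPT_k/\eta$ for every $A$. As $D\to\infty$, we have $\eta\to1$ and $\OPT_k=H_D/\sum_{d\le D}d^{-2}\to\infty$. So no additive constant can make up for a smaller factor.

In part 2, the lower bound is Claim~\ref{clm:lowerRobust} with $m=k$, $\theta=1$ and $D\to\infty$. For the upper bound, let all $n$ searchers run $\Arestart$, tuned for $k$ searchers, on $k$ optimal walks.
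\end{proof}

\clearpage
\section*{Appendix}
\appendix

\section{Limits of $\rho(n,k)$}\label{apx:limits}

\begin{proof}[Proof of Observation~\ref{obs:limits}]
Set $w_j=0$ for $j>f+1$. For $j\le n$ we have $nw_j=k\binom{n-j}{k-1}/\binom{n-1}{k-1}\le k$. For fixed $k$ and $0<y<1$, it follows that $nw_{\lceil yn\rceil}\to k(1-y)^{k-1}$. By bounded convergence,
\[
\frac W{\sqrt n}=\int_0^1\sqrt{nw_{\lceil yn\rceil}}\,dy
\ \longrightarrow\ \sqrt k\int_0^1(1-y)^{(k-1)/2}\,dy=\frac{2\sqrt k}{k+1},
\]
which gives the first limit.

For the second, note that $w_1=k/n$, and that for $j\le f$,
\[
\frac{w_{j+1}}{w_j}=\frac{f+1-j}{n-j}\le\frac f{n-1}.
\]
So $w_j\to(1-\varphi)\varphi^{j-1}$ for each $j$, and for large $n$ the $w_j$ are bounded by a fixed geometric sequence of ratio less than $1$. Hence $W\to\sqrt{1-\varphi}/(1-\sqrt\varphi)$, and
\[
\rho(n,k)\to\frac{(1-\varphi)^2}{(1-\sqrt\varphi)^2}=(1+\sqrt\varphi)^2 .\qedhere
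\]
\end{proof}

\section{Refined Analysis on Graphs}\label{apx:second}

\begin{proof}[Proof of Claim~\ref{clm:second}]
Take $k$ optimal walks and the schedule of Section~\ref{sec:algorithm}, with $m=k$ and $\delta=1/2$. Each searcher privately orders the walks uniformly at random. Its \emph{progress} on a walk is the length of its longest attempt on that walk so far. In each attempt it takes a walk of least progress, breaking ties by its private order.

Fix the treasure's location, and a walk that reaches it at the team's time $L$. Each attempt of length at least $L$ adds one walk to those with progress at least $L$, until all $k$ are included. Given the schedule, the included walks form a uniformly random set of their size. Consider the attempts of one searcher that come from gaps with left end at most $sL$. By scale invariance, the probability that none of them follows our walk for time $L$ is
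\[
M(s)=\E\,\big(1-N(s)/k\big)_+ ,
\]
where $x_+=\max(x,0)$. If one of them does, the treasure is found by time $(2s+1)L$. Therefore
\begin{equation}\label{eq:second}
\Price(k)\le1+2\int_0^\infty M(s)^k\,ds .
\end{equation}
The range $s\le1$ contributes at most $1$ to the integral. By Bernoulli's inequality $M(s)\le h(s)$, so by Lemma~\ref{lm:main} the range $s\ge k^2$ contributes at most $4/k^2$.

Let $1\le s\le k^2$, and denote $\lambda=\E N(s)=2\ln\frac{s+1}2$, as given by Claim~\ref{clm:count}. Every gap $(r,r')$ has $r'\le2r$, so $N(s)\le|R\cap[1,s]|$. Each point $r\in R\setminus\Pi$ begins the gap $(r,2r)$, so there are at most $1+\log_2s$ such points in $[1,s]$. The number of points of $\Pi$ in $[1,s]$ is Poisson with mean $\ln s$. Together, $\E\,2^{N(s)}\le2s\cdot s\le2k^4$. Since $(N-k)_+\le2^{N-k}$,
\[
M(s)=1-\frac\lambda k+\frac{\E\,(N(s)-k)_+}k\le1-\frac\lambda k+2k^32^{-k}.
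\]
For large $k$, both $M(s)$ and $1-\lambda/k$ lie in $[0,1]$, and so $M(s)^k\le(1-\lambda/k)^k+2k^42^{-k}$. The last term contributes $O(1/k^2)$ to the integral. For the first, use
\[
\Big(1-\frac\lambda k\Big)^k\le e^{-\lambda-\lambda^2/(2k)}
\le e^{-\lambda}\Big(1-\frac{\lambda^2}{2k}+\frac{\lambda^4}{8k^2}\Big).
\]
The right side is positive for all $\lambda$, and $ds=e^{\lambda/2}d\lambda$. So this term contributes at most
\[
\int_0^\infty e^{-\lambda/2}\Big(1-\frac{\lambda^2}{2k}+\frac{\lambda^4}{8k^2}\Big)d\lambda
=2-\frac8k+\frac{96}{k^2}.
\]
In total, the integral in \eqref{eq:second} is at most $3-8/k+O(1/k^2)$.
\end{proof}

\section{More than $2m$ Searchers}\label{apx:many}

\begin{proof}[Proof of Claim~\ref{clm:many}]
Let $q=2/\beta<1$, let $B\ge32$, and let $V$ be uniform in $[0,1)$. The \emph{epochs} are the intervals $(B^{j+V},B^{j+1+V})$ for $j\in\mathbb Z$. Declare each epoch \emph{busy} with probability $q$, independently. Let $R$ consist of the endpoints of all epochs, and of the points of $\Pi$ that lie in busy epochs. This is a schedule. Denote $\mu(s)=\E N(s)$.

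\paragraph{The mean.}
An epoch $(r,Br)$ that is not busy is a gap, and it is counted in $N(s)$ when $1/(B-1)\le r\le s$. The endpoints have intensity $dr/(r\ln B)$. So these gaps contribute $(1-q)\gamma_B(s)$ to $\mu(s)$, where
\[
\gamma_B(s)=\frac{\big(\ln((B-1)s)\big)_+}{\ln B}.
\]
A point $r$ of $\Pi$ begins a long gap if its epoch is busy and $(r,r+1)$ contains no point of $\Pi$ and no endpoint. By Mecke's formula, these gaps contribute at least
\[
q\int_0^s\frac r{r+1}\Big(1-\frac{\ln(1+1/r)}{\ln B}\Big)\frac{dr}r
\ge q\ln(1+s)-\frac{qC}{\ln B},
\]
where $C=\int_0^\infty\frac{\ln(1+1/r)}{r+1}\,dr<\infty$. Therefore
\[
e^{-\beta\mu(s)}\le e^{2C/\ln B}\,(1+s)^{-2}\,e^{-(\beta-2)\gamma_B(s)} .
\]
For every $s>0$, $\gamma_B(s)$ is non-negative and tends to $1$ as $B\to\infty$. By dominated convergence, we can fix $B$ so that $\int_0^\infty e^{-\beta\mu(s)}ds\le e^{2-\beta}+\epsilon$.

\paragraph{The limit.}
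Now let $m\to\infty$ with $k/m\to\beta$. For a fixed $s$ the variable $N(s)$ is bounded, so $h(s)=1-\mu(s)/m+O(1/m^2)$, and $h(s)^k\to e^{-\beta\mu(s)}$. It remains to bound $h^k$ by an integrable function that does not depend on $m$.

Condition on $V$. For an epoch $(c,Bc)$ with $c\ge1$, let $X$ be the number of long gaps inside it. These variables are independent for different epochs. As above,
\[
\E X\ge q\int_c^{Bc-1}\frac{dr}{r+1}=q\ln\frac{Bc}{c+1}\ge q\ln\frac B2\ge0.8\,q\ln B .
\]
Also, $X$ is at most $1$ plus a Poisson variable of mean $\ln B$. So $\E X^2\le C_B$ for a constant $C_B$ that depends only on $B$. Using $\zeta^X\le1-X/m+X^2/m^2$ and $qk/m\to2$, we get for all large $m$, uniformly in $c$,
\[
\E\,\zeta^X\le\exp\Big(-\frac{0.8\,q\ln B}m+\frac{C_B}{m^2}\Big)\le B^{-3/(2k)} .
\]
At least $\log_Bs-2$ epochs lie inside $[1,s]$. Multiplying their bounds and averaging over $V$ gives $h(s)^k\le\min(1,B^3s^{-3/2})$. The claim follows by dominated convergence.
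\end{proof}

\end{document}
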